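# CONVEX ADMISSIBLE HIERARCHIES WITHIN A CONSTANT FACTOR OF OPTIMAL TOTAL WEIGHT IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Summary.**

We weight each division of a binary hierarchy by a statistic of the distances between its two parts, and minimize the total weight. For $n$ points of $\mathbb R^d$, $d$ fixed, we construct in expected time $O(n\log n)$ a hierarchy that is within a constant factor of the best of all binary hierarchies. It uses only axis-parallel cuts, so it is convex and connected admissible. One constant, depending only on $d$, serves for the minimum, the median, all higher quantiles, all power means of exponent at least 1, and the midrange. The weights of our hierarchy need not be monotone. For the mean and the median we show that monotone hierarchies cannot achieve such a bound, even on the line.

## I. Introduction and background

A hierarchical clustering should optimize a sensible criterion, its clusters should not interlace, and it should be cheap to compute. Křivánek [11] pursued these goals with his midrange, median, mean and $k$-single linkages. They are heuristics for an optimization problem that he proved NP-hard, and they come with no bound on the error. We show that in fixed dimension the three goals can be met together, up to a constant factor.

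Let $X$ be a set of $n\ge2$ points with distance $\sigma$. A *binary hierarchy* $H$ is the family of *clusters* obtained by dividing $X$ into two nonempty parts and continuing until only singletons remain. Let a cluster $h$ have the *sons* $h',h''$, and put $N=|h'||h''|$. The *cut* of $h$ is the list $\sigma_1\le\dots\le\sigma_N$ of the distances between $h'$ and $h''$. We consider the following weights $W(h)$:

(a) the median of the cut (for even $N$, the average of the two middle terms), and its $q$-quantile $\sigma_{\lfloor qN\rfloor+1}$ for $\frac12\le q<1$;

(b) the power mean $(\frac1N\sum_j\sigma_j^p)^{1/p}$ for $1\le p<\infty$, in particular the mean;

(c) the maximum $\sigma_N$, the midrange $\sigma_1+\sigma_N$, and the diameter of $h$;

(d) the minimum $\sigma_1$;

(e) the $k$-th smallest term $\sigma_{\min(k,N)}$ and the $k$-th largest term $\sigma_{\max(1,N-k+1)}$.

Singletons have weight 0. The problem is as follows.

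INSTANCE: A set $X$ and a weight $W$;

OUTPUT: A binary hierarchy $H$ on $X$ minimizing $W(H)=\sum_{h\in H}W(h)$.

We denote the minimum by $\mathrm{opt}_W(X)$. The problem **HIC** of [11] also requires $H$ to be *feasible*, that is, $g\subset h$ must imply $W(g)\le W(h)$. We compare with all binary hierarchies, feasible or not, and return to feasibility in Section V.

Following [9,11], a hierarchy in $\mathbb R^d$ is *convex admissible* if disjoint clusters have disjoint convex hulls. It is *connected admissible* if they have disjoint minimum spanning trees, which is a weaker demand. We call $H$ a *box hierarchy* if the two sons of every cluster are strictly separated by a hyperplane orthogonal to a coordinate axis, as in a $k$-d tree [2]. Box hierarchies are admissible in both senses.

**THEOREM 1.** *For every $d$ there is a constant $C_d$ with the following property. For every set $X$ of $n$ points in Euclidean $\mathbb R^d$ and every weight $W$ from (a)–(d), there is a box hierarchy $H$ with*
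$$W(H)\le C_d\,\mathrm{opt}_W(X).$$
*For the $k$-th smallest and the $k$-th largest term, the same holds with the factors $C_dk^2$ and $C_dk$, respectively. For fixed $d$, such a hierarchy can be found in expected time $O(n\log n)$ on a real RAM with the floor function and hashing.*

Let us compare this with earlier work. Eppstein [8] showed that quadtrees approximate the least sum of cluster perimeters in the plane within a constant factor. This gives the planar case of (c). For the mean, $W(H)/2$ is the normalized equidistant minimum evolution score of $H$, which average linkage minimizes greedily. Moulton, Spillner and Wu [12] proved that minimizing this score is NP-hard and gave an $O(\log^2n)$-approximation for metrics, without admissibility. Linear separability of optimal planar partitions into a given number of clusters was studied in [4]. The cost of axis-parallel cuts for $k$-means and $k$-medians was studied in [6]. We know of no earlier constant bound on the cost of admissibility for the weights (a) and (b).

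Quadtrees do not suffice for these weights. Place $2^u$ points very near the integer $u$, for $u=1,\dots,m$. Repeated bisection has total mean weight $\Theta(m\log m)$, whereas peeling off the groups from the heavy end costs $O(m)$. In the plane such a chain may wind around itself and around other chains, so that no straight cut peels it.

The proof has three parts. Section II shows that every hierarchy pays for the local maxima of the density of $X$, at every scale. Section III covers $X$ at all scales by Lipschitz graphs of small total length. Section IV sweeps along these graphs, peeling where the density changes steeply and bisecting elsewhere.

## II. A lower bound for all hierarchies

In this section $\sigma$ is any metric. Fix a real number $K\ge2$ and let $W_K$ denote the $(1-1/K)$-quantile. More than $(1-1/K)N$ terms of the cut of $h$ are at most $W_K(h)$, and at least $N/K$ terms are at least $W_K(h)$.

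**LEMMA 1.** *Every cluster $h$ with $|h|>1$ contains a point $z(h)$ such that, in each son of $h$, more than the fraction $1-1/K$ of the points lie within $6W_K(h)$ of $z(h)$.*

*Proof.* Let $A,B$ be the sons. Join $x\in A$ to $y\in B$ if $\sigma(x,y)\le W_K(h)$. This bipartite graph has density above $1-1/K\ge\frac12$. Hence some $a\in A$ and some $b\in B$ are each adjacent to more than the fraction $1-1/K$ of the opposite side. We show that a path with at most five edges joins them. Then $z(h)=a$ has the required property.

Suppose there is no such path. Let $A'$ consist of the vertices of $A$ within three edges of $b$, and let $B'$ be the set of neighbours of $a$. Put $\alpha=|A'|/|A|>\frac12$ and $\beta=|B'|/|B|>\frac12$. A vertex of $B'$ has no neighbour in $A'$.

Every vertex of $B$ has at most $\alpha|A|$ neighbours. Indeed, if it shares a neighbour with $b$, all its neighbours lie in $A'$, and otherwise it has fewer than $|A|/2$. The density is therefore at most
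$$\beta(1-\alpha)+(1-\beta)\alpha=\tfrac12-2(\alpha-\tfrac12)(\beta-\tfrac12)<\tfrac12,$$
a contradiction. □

We call $z(h)$ the *centre* of $h$ and put $z(\{x\})=x$. Fewer than $|h|/K$ points of $h$ are farther than $6W_K(h)$ from its centre. Since two majorities of a son $h'$ intersect,
$$\sigma(z(h),z(h'))\le6W_K(h)+6W_K(h').\tag{1}$$

For $P\subseteq X$, let $N_s(P)$ be the set of points of $X$ at distance at most $s$ from $P$.

**LEMMA 2.** *Let $H$ be a binary hierarchy, let $r>0$, and let $\nu(r)$ be the number of clusters with $W_K(h)>r/72$. There is a set $Z$ of at most $2\nu(r)+1$ points such that every nonempty $P\subseteq X$ with $|N_r(P)|<K^3|P|$ is at distance at most $r$ from some point of $Z$.*

*Proof.* Call a cluster *short* if $W_K(h)\le r/72$. Let $Z$ consist of the centres of those short clusters that do not have a short father. Then $|Z|\le2\nu(r)+1$. Put $w=r/12$, and suppose that all points of $Z$ are farther than $r$ from $P$. It suffices to prove
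$$|N_{s+4w}(P)|\ge K|N_s(P)|\qquad\text{for }s=0,\,4w,\,8w.$$

Let $x\in N_s(P)$ and climb from $\{x\}$ as long as the clusters are short. Their centres start at $x$, move by at most $2w$ in each step by (1), and end in $Z$. So $x$ lies in a short cluster whose centre has distance from $P$ in $(s+w,s+3w]$.

The maximal clusters among those obtained in this way are disjoint and cover $N_s(P)$. Let $h$ be one of them. Its points within $w$ of $z(h)$ belong to $N_{s+4w}(P)\setminus N_s(P)$. They are more than $K-1$ times as numerous as the other points of $h$, and these include $h\cap N_s(P)$. Summing over $h$ gives the inequality. □

## III. Guides along the point set

In Sections III and IV we use the maximum norm, which changes each weight by a factor of at most $\sqrt d$. Constants hidden in $O(\cdot)$ depend only on $d$. We scale $X$ to diameter 1.

Let $\gamma$ be a polygonal path that has each point of $X$ as a vertex once, and whose length $L$ is within a constant factor of the length of a minimum spanning tree. It is obtained by shortcutting a 2-approximate Euclidean minimum spanning tree, which can be computed in $O(n\log n)$ time in fixed dimension [3]. In any binary hierarchy the closest pairs of the cuts form a spanning tree, and all our weights are at least $\sigma_1$. Hence
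$$1\le L=O(\mathrm{opt}_W(X)).\tag{2}$$

Let $\tau<1$ be the largest power of two not exceeding $L/n$. The *scales* are the numbers $1,\frac12,\frac14,\dots,\tau$. There are $O(\log n)$ of them, and $L/\tau\le2n$.

A *guide* with *axis* $i$ is a polygonal arc $G$ such that
$$\sigma(x,y)\le4|x_i-y_i|\qquad\text{for all }x,y\in G,$$
and whose *extent* $\ell(G)$, the length of its projection to the axis $i$, is a scale. For a scale $r\le\ell(G)$, the *$r$-knots* of $G$ are its points whose $i$-th coordinate differs from that of an endpoint by a multiple of $r$. Every point of $G$ is within $2r$ of an $r$-knot.

The next lemma is an elementary relative of the multiscale descriptions of curves by Jones [10] and of the corona decompositions of David and Semmes [7]. We borrow their stopping-time idea but need none of their results.

**LEMMA 3.** *In expected time $O(n\log n)$ one can find a family of guides such that*

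*(i) the sum of their extents is at most $2L$;*

*(ii) distinct guides $G,G'$ are at distance greater than $\min(\ell(G),\ell(G'))$;*

*(iii) for every scale $r$, every $x\in X$ is within $7r$ of an $r$-knot of a guide of extent at least $r$.*

*Proof.* An *$r$-piece* is a subarc of $\gamma$ of diameter at most $2r$, together with an axis $i$ and two *marks* on the subarc whose $i$-th coordinates differ by exactly $r$. We partition $\gamma$ into $r$-pieces for every scale $r$. The whole of $\gamma$ is a 1-piece, which we call *new*.

To pass from $2r$ to $r$, split each $2r$-piece between its marks, at a point whose $i$-th coordinate is midway between theirs. Each half keeps the axis and one mark, and receives the splitting point as its other mark. Its diameter is at most $4r$. If the diameter is at most $2r$, the half is an $r$-piece.

Otherwise we *break* the half. We walk along it, cut off successive arcs of diameter exactly $r$, and add the remainder to the last of them. This gives $s\ge2$ arcs with diameters in $[r,2r]$. With suitable axes and marks they are $r$-pieces, which we call *new*.

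Consider $r$ times the number of $r$-pieces. This quantity starts at 1 and never exceeds $L$. Halving preserves it, and a break increases it by $(s-1)r\ge sr/2$. So the scales of all new pieces sum to at most $2L$.

For a new piece, take its marks and those of all halves descending from it, down to and including the broken halves. Join them in their order along $\gamma$ by a polygon $F$. This polygon is monotone in the coordinate $i$, and each edge is at most four times as long as its projection. Thus $F$ is a guide whose extent is the scale of the new piece. The marks of every $r$-piece are consecutive $r$-knots of one such $F$. We call the part of $F$ between them the *spine* of the piece. It is a guide of extent $r$, and each of its points is within $4r$ of every point of the piece.

We now select the family. Go through the scales in decreasing order, and for each scale $r$ through the points $x\in X$. If $x$ is farther than $7r$ from all $r$-knots of the guides selected so far, select the spine of an $r$-piece containing $x$. This ensures (iii). Such a point $x$ is farther than $5r$ from the earlier guides, so the spine is farther than $r$ from them. This gives (ii). The selected parts of any one polygon $F$ are disjoint, which gives (i).

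There are $O(n)$ pieces, and each scale requires one scan of $\gamma$. We store the polygons by their $\tau$-knots, of which there are $O(L/\tau)=O(n)$. During the selection we hash the $r$-knots into a grid of side $r$. By (ii) each cell holds $O(1)$ of them. Hence each scale takes expected time $O(n)$. □

## IV. The divisive algorithm

The algorithm depends on $W$ only through the number $K$, chosen as follows.

| Weight | $K$ |
|---|---|
| $q$-quantile | $1/(1-q)$ |
| power mean with exponent $p$ | $2^p$ |
| maximum, midrange, diameter, $k$-th largest | $n^2$ |
| median, minimum, $k$-th smallest | $2$ |

For $K=n^2$ the weight $W_K$ is the maximum. For the power mean we have $W\ge K^{-1/p}W_K$. It follows that
$$W\ge W_K/2\ \text{ for (a), (b), (c)},\qquad W\le2W_K\ \text{ for (a), (c) and the $k$-th largest}.\tag{3}$$

As in Arora [1], we translate the nested dyadic grids by a vector chosen uniformly from $[0,1)^d$. The guides are fixed before this choice. Grid cubes and grid intervals are half-open.

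Let $Q$ be a grid cube of side $R$, $\tau<R\le1$, that meets $X$. By Lemma 3(iii) we can choose a guide $G$ with $\ell(G)\ge R$ such that all of $X\cap Q$ is within $8R$ of one $R$-knot of $G$. Let $i$ be the axis of $G$, and let $U$ be the projection of $Q$ to this axis. For a grid interval $I$ on the axis, its *slab* is $\{x\in Q:x_i\in I\}$. Let $X_I$ be the set of points of $X$ in the slab, and call $m(I)=|X_I|$ the *mass* of $I$.

A grid interval $I\subseteq U$ is *live* if

- $I=U$, or $I$ is a half of a live interval;
- $|I|>\tau$ and $X_I\neq\emptyset$;
- every point of $X_I$ is within $8|I|$ of an $|I|$-knot of $G$.

Thus $U$ is live. A half of a live interval that is not itself live is a *block*. The blocks partition $U$.

Suppose that $I,I'$ are live intervals or blocks, both contained in an interval of length $s$. Points $x\in X_I$ and $y\in X_{I'}$ are within $16s$ of two points of $G$ whose $i$-th coordinates differ by at most $33s$. Therefore
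$$\sigma(x,y)\le164s.\tag{4}$$

A sequence *rises* if each term is at least $K$ times the preceding one. It *falls* if its reverse rises. The *window* of a live interval $I$ consists of the twenty grid intervals of length $|I|/4$ that make up $I$ and its two neighbours on either side. We call $I$ *rising* or *falling* if the masses in its window rise or fall from left to right. Otherwise $I$ is *neutral*.

A live half of a rising interval has more mass in its right half than in its left half, so it is not falling. The symmetric statement holds for falling intervals.

The algorithm first separates the at most $2^d$ nonempty unit cubes by axis-parallel cuts, and applies DIVIDE to each of them. Cuts with an empty side are always omitted.

**DIVIDE($Q$)**

1. If $Q$ has side $\tau$, separate its points by arbitrary axis-parallel cuts and stop.
2. Choose $G$, find the live intervals and the blocks, and perform SWEEP($U$). {This separates the blocks.}
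3. For each block $I$, divide $X_I$ by axis-parallel cuts into its parts in the grid cubes of side $|I|$. Apply DIVIDE to each nonempty cube.

**SWEEP($I$)**

1. If $I$ is a block, stop.
2. If $I$ is neutral, cut at its midpoint and sweep both halves.
3. If $I$ is rising, let $J_1,\dots,J_t$ be its maximal grid subintervals that are not rising, from left to right. Cut off $J_t$, then $J_{t-1}$, and so on. Then sweep each $J_u$. {Each $J_u$ is neutral or a block.}
4. If $I$ is falling, perform the mirror image of Step 3.

The output is a box hierarchy. We call an execution of DIVIDE *proper* if its cube has side greater than $\tau$.

We shall use the following observation: *over all executions, the slabs of live intervals of the same length are pairwise disjoint.* Indeed, an execution nested inside a block $I$ has live intervals of length at most $|I|$, whereas the live intervals of the outer execution that meet $I$ are longer.

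**LEMMA 4.** *The cube of every proper execution of side $R$ is within $180R$ of a guide whose extent lies in $[R,16R]$. The sides of all proper executions sum to $O(L)$.*

*Proof.* For $R=1$ the first claim follows from Lemma 3(iii). For $R<1$ the cube comes from a nonempty block $I$ of length $R>\tau$, in an execution whose guide $G$ has extent at least $2R$. As $I$ is not live, some $x\in X_I$ is farther than $8R$ from all $R$-knots of $G$. By Lemma 3(iii), $x$ is within $7R$ of a different guide $G'$ of extent at least $R$.

The point $x$ is also within $16R$ of $G$. By Lemma 3(ii), one of $G,G'$ has extent less than $23R$, hence at most $16R$. By (4), the cube is within $164R$ of $x$. This proves the first claim.

Each guide can serve five values of $R$, and $O(1)$ cubes for each value. The second claim now follows from Lemma 3(i). □

By (4), Step 3 of DIVIDE makes $O(1)$ cuts of weight $O(|I|)$ in each nonempty block $I$. Such a block either gives rise to a proper execution of side $|I|$, or is one of at most $n$ nonempty blocks of length $\tau$. Step 1 makes fewer than $n$ cuts in total, each of weight at most $2\tau$. Thus *all cuts made outside SWEEP have total weight $O(L)$.*

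Next we show that a whole sequence of peelings obeys the same bound as a single bisection.

**LEMMA 5.** *The cuts made directly by Step 3 or 4 of SWEEP($I$) have total weight $O(|I|)$, both for $W_K$ and for the power mean with $2^p=K$.*

*Proof.* By symmetry let $I$ be rising. For a grid interval $J$, let $\mu(J)$ be the number of points of $X_I$ to the left of $J$. Call $J$ *dominant* if $\mu(J)\le m(J)/K$.

Let $I'$ be a rising interval reached from $I$ by halving through rising intervals. Denote its halves by $E_0,E_1$, and the four preceding intervals of their length by $E_{-4},\dots,E_{-1}$. Since the window of $I'$ rises, $m(E_{j+1})\ge K^2m(E_j)$ for $-4\le j\le0$. We prove by induction from $I$ downwards that $E_{-2},E_{-1},E_0,E_1$ are dominant.

The interval $E_{-4}\cup E_{-3}$ is dominant. For $I'=I$ this holds because its value of $\mu$ is zero. Otherwise it is one of the intervals $E_{-2},E_{-1}$ belonging to the father of $I'$. As $K\ge2$, we obtain
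$$\mu(E_{-2})\le(1+K^{-1})(K^{-4}+K^{-2})\,m(E_{-2})\le m(E_{-2})/K .$$
Further, if $E_j$ is dominant and $j\le0$, then
$$\mu(E_{j+1})\le(1+K^{-1})K^{-2}m(E_{j+1})\le m(E_{j+1})/K .$$
This completes the induction. In particular, all of $J_1,\dots,J_t$ are dominant. With $M_u=m(J_1)+\dots+m(J_u)$, this means $M_{u-1}\le M_u/(K+1)$.

Consider the cut that separates $J_v$ from $J_1\cup\dots\cup J_{v-1}$, where $M_{v-1}>0$. For $x\in X_{J_s}$, $s<v$, and $y\in X_{J_v}$, inequality (4) gives
$$\sigma(x,y)\le164\Big(|J_v|+\sum_{u<v}|J_u|\cdot\mathbf 1[s\le u]\Big).$$
The fraction of the pairs with $s\le u$ is $M_u/M_{v-1}\le(K+1)^{-(v-1-u)}$. For $u=v-2$ it is less than $1/K$. So the weight $W_K$ of this cut is at most $164(|J_{v-1}|+|J_v|)$. By Minkowski's inequality, its power mean is at most
$$164\Big(|J_v|+\sum_{u<v}2^{-(v-1-u)}|J_u|\Big).$$
In both cases the sum over $v$ is at most $3\cdot164\,|I|$. □

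A rising or falling interval passed to SWEEP is either $U$ or a half of a neutral interval. By (4) and Lemma 5, the sweep in an execution of side $R$ therefore costs
$$O\Big(R+\sum_{I\text{ neutral}}|I|\Big).\tag{5}$$

To estimate this sum, call a maximal sequence of consecutive live intervals of the same length a *row*. Divide each interval of a row into quarters, and let $m_1,m_2,\dots$ be the masses of the quarters from left to right. A quarter other than the first and the last is a *peak* if $Km_j>\max(m_{j-1},m_{j+1})$.

**LEMMA 6.** *In a proper execution of side $R$,*
$$\sum_{I\text{ neutral}}|I|=O\Big(R+\sum_{J\text{ peak}}|J|\Big).$$

*Proof.* Consider a row with $\pi$ peaks. Removing the peaks and the two end quarters leaves at most $\pi+1$ stretches. Each index $j$ in a stretch satisfies $m_{j-1}\ge Km_j$ or $m_{j+1}\ge Km_j$.

Take the first index of the stretch, if any, with $m_{j+1}\ge Km_j>0$. From this index onwards the stretch rises, since at each subsequent index the first alternative is impossible. Before this index the stretch falls. If there is no such index, the whole stretch falls.

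So the row splits into at most $3\pi+4$ parts, each of which rises or falls. The window of a neutral interval has an endpoint of some part in its interior. Hence the row has at most $5(3\pi+5)$ neutral intervals.

Two successive rows of intervals of length $\lambda$ are separated by a block of length at least $\lambda$. Summing $\lambda$ once for each row, over all $\lambda$, thus gives at most $2R+2\sum_{I\text{ block}}|I|=4R$. □

A peak $J$ is *inner* if all points of $X_J$ are farther than $|J|$ from the boundary of the cube $Q$. Otherwise it is *outer*. An outer peak may be an artefact of an earlier cut that has hidden heavier neighbours. This is the only place where we need the random translation.

**LEMMA 7.** *The expected total length of the outer peaks of all executions is $O(L)$.*

*Proof.* Fix a guide $G^*$ and a scale $R$ with $\ell(G^*)\in[R,16R]$. Let $Y$ be the set of points within $200R$ of $G^*$ that lie on guides of extent at least $R$. By Lemma 3(ii), only $O(1)$ guides contribute to $Y$. For each power of two $r\le R/4$ we can therefore cover $Y$ by $O(R/r)$ balls of radius $r$, chosen independently of the translation.

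Consider an outer peak of length $r$ in an execution of side $R$ whose cube is within $180R$ of $G^*$. Its slab contains a point $x\in X$ within $r$ of a hyperplane of the grid of side $R$. The peak is a quarter of a live interval, so $x$ is within $32r$ of a point on the guide of the execution. That point belongs to $Y$. Hence $x$ is within $33r$ of the centre of one of our balls, and this centre is within $34r$ of a hyperplane of the grid of side $R$.

For a given centre the last event has probability at most $68dr/R$. Each centre accounts for $O(1)$ peaks, because the slabs of peaks of length $r$ are pairwise disjoint unions of grid cubes of side $r$. So the expected number of these peaks is $O(1)$ for each $r$, and their expected total length over all $r$ is $O(R)$.

By Lemma 4 every proper execution is covered by some pair $(G^*,R)$. We sum over these pairs using Lemma 3(i). □

*Proof of Theorem 1.* We repeat the translation until the total length of the outer peaks is at most twice the bound of Lemma 7. The expected number of trials is at most two. Let $H$ be the resulting hierarchy and $H^*$ an optimal one.

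For the weights (a), (b), (c) and the $k$-th largest term, (3), (5) and Lemmas 4 and 6 give
$$W(H)=O\Big(L+\sum_r r\,\pi(r)\Big).\tag{6}$$
Here $r$ runs through the powers of two below 1, and $\pi(r)$ is the number of inner peaks of length $r$ in all executions.

*Weights (a), (b), (c).* Let $J$ be an inner peak of length $r$. Then $N_r(X_J)$ lies in the slabs of $J$ and its two neighbours, so
$$|N_r(X_J)|<(2K+1)|X_J|<K^3|X_J|.$$
Apply Lemma 2 to $H^*$. A ball of radius $r$ meets at most $3^d$ grid cubes of side $r$, and hence the slabs of at most $3^d$ peaks of length $r$. Thus $\pi(r)\le3^d(2\nu(r)+1)$. Moreover, by (3),
$$\sum_r r\,\nu(r)\le144\,W_K(H^*)\le288\,W(H^*).$$
Now (2) and (6) give $W(H)=O(W(H^*))$. None of the constants depends on $K$.

*The $k$-th largest term.* At least $\pi(r)$ grid cubes of side $r$ meet $X$. Taking the largest parity class of these cubes, we find $Y\subseteq X$ with $|Y|\ge2^{-d}\pi(r)$ and all mutual distances greater than $r$.

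At least $|Y|/(2k)-1$ clusters of $H^*$ contain more than $2k$ points of $Y$. Each of them has a son with at least $k+1$ such points. A point of the other son is within $r/2$ of at most one of these, so the cluster has weight greater than $r/2$. Consequently $\sum_r r\,\pi(r)=O(k(1+W(H^*)))$, and (6) applies.

*The minimum.* Each cut of a sweep passes between two consecutive nonempty blocks, and each such pair is separated once. By (4), the minimum of the cut is at most 164 times the length of the interval spanned by the two blocks. These lengths sum to at most $2R$ in an execution of side $R$. Lemma 4 gives $W(H)=O(L)$.

*The $k$-th smallest term.* Choose a closest pair $e_h$ in every cut of $H$. These pairs form a tree $T$ of length $O(L)$, and every cluster induces a subtree. Fix $t>0$ and call an edge *long* if its length exceeds $t$.

Suppose that $W(h)>kt$ and $e_h$ is not long. Delete the long edges from the subtree on $h$, and let $T_h$ be the component of $e_h$. It has fewer than $k$ edges, since a subtree with $k$ edges containing $e_h$ would give $k$ terms of the cut that are at most $kt$. It does not span $h$, since then all terms would be at most $kt$. So $T_h$ contains an endpoint of a long edge.

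The trees $T_h$ containing a given endpoint grow strictly with $h$, so there are at most $k-1$ of them. Hence the number of clusters with $W(h)>kt$ is at most $2k-1$ times the number of long edges. Integration over $t$ gives $W(H)=O(k^2L)$.

*Running time.* Each point takes part in $O(1)$ tests of liveness and of distance to the boundary per scale. Each test of liveness inspects $O(1)$ knots. We keep the points sorted by every coordinate and distribute these lists to the nested executions in linear time. A point belongs to $O(\log n)$ executions.

The path $\gamma$ meets $O(L/r)$ grid cubes of side $r$, so there are $O(L/\tau)=O(n)$ live intervals in total. The masses in each window are found by binary search. Step 1 of DIVIDE is done by lexicographic sorting. Thus one trial takes $O(n\log n)$ time. □

## V. Spanning tree linkages and feasibility

The linkages of [11] are connected admissible because each cluster induces a subtree of the minimum spanning tree of $X$. This restriction turns out to cost more than convexity.

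**THEOREM 2.** *For infinitely many $n$ there is a set $X$ of $n$ points in the plane such that, for every weight from (a)–(c), each binary hierarchy whose clusters induce subtrees of the minimum spanning tree has weight $\Omega(\log n)\cdot\mathrm{opt}_W(X)$.*

*Proof.* Take the points $(x,2y)$ for $x,y\in\{1,\dots,s\}$. Join consecutive rows by one further point at distance 1 from both, alternately at the right and the left end. The minimum spanning tree is the resulting snake-like path. Repeated bisection of the bounding square shows that $\mathrm{opt}_W(X)=O(n)$.

Let $40\le m\le s$. In any binary hierarchy at least $n/m-1$ clusters have more than $m$ points. Each of them has a son with $a\ge m/2$ points. This son is a subpath, so it meets at most $a/s+2$ rows, where each joining point is counted with the row below it. The fraction of its points within $m/40$ of any given point is at most
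$$(m/20+2)(1/s+2/a)\le\tfrac12 .$$
Thus $W_2(h)>m/40$ for these clusters. All weights in (a)–(c) are at least $W_2/2$, and integration over $m$ gives total weight $\Omega(n\log n)$. □

For the diameter every hierarchy is feasible. For the mean and the median, feasibility cannot be added to the conclusion of Theorem 1.

**THEOREM 3.** *Let $W$ be the mean or the median. For infinitely many $n$ there is a set $X$ of $n$ points on the line on which every feasible binary hierarchy has weight*
$$\Omega\Big(\frac{\log\log n}{\log\log\log n}\Big)\cdot\mathrm{opt}_W(X).$$

*Proof.* Let $b$ be large and $D_j=(b+1)^j$. Put $S_0=\{0\}$ and $S_{j+1}=\bigcup_{a=0}^{b-1}(S_j+aD_j)$. The set $S_b$ has $b^b$ elements and diameter less than $(b+1)^b=O(b^b)$. Distinct copies of $S_j$ in it are farther than $t_j=D_j/b$ apart.

Replace the $u$-th element of $S_b$ by $2^u$ points in a sufficiently short interval starting at it. Then $b=\Theta(\log\log n/\log\log\log n)$. Form each group first, and then add the groups from left to right. Each gap enters the total mean weight with coefficient at most $1+\frac12+\frac14+\dots=2$. The median is at most twice the mean, so $\mathrm{opt}_W(X)=O(b^b)$.

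Let $H$ be feasible, and let $\kappa(t)$ be the number of its maximal clusters of weight at most $t$. Then $W(H)=\int_0^\infty(\kappa(t)-1)\,dt$. By feasibility and $W\ge\sigma_1$, every cluster of weight at most $t_j$ lies in one copy of $S_j$. Take the centres of Lemma 1 with $K=2$. Since $W_2\le2W$, feasibility and (1) show that the centre of $h$ is within $24W(h)$ of the centres of its sons.

Let $w_j$ be the total weight of the clusters with weights in $(t_j,t_{j+1}]$. Join their centres to those of their sons. This shows that the centres of the maximal clusters of weight at most $t_j$ are covered by $\kappa(t_{j+1})$ intervals of total length at most $48w_j$. These centres meet all $b^{b-j}$ copies of $S_j$, while an interval of length $\lambda$ meets at most $2+\lambda/D_j$ copies. Hence
$$b^b\le b^{b-j}D_j\le2D_j\,\kappa(t_{j+1})+48w_j .$$

As $t_{j+1}-t_j=D_j$, we have $D_j(\kappa(t_{j+1})-1)\le\int_{t_j}^{t_{j+1}}(\kappa(t)-1)\,dt$. Summing over $j=0,\dots,b-1$ gives
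$$b^{b+1}\le50\,W(H)+2\sum_{j<b}D_j .$$
The last sum is $O(b^{b-1})$, so $W(H)=\Omega(b^{b+1})$. □

## VI. Concluding remarks

Connected admissibility was preferred in [11] because disjointness of convex hulls seemed too severe a demand. For the total weights of Theorem 1 in fixed dimension, even disjoint boxes cost only a constant factor. For the mean and the median, both the restriction to the minimum spanning tree and the requirement of feasibility cost an unbounded factor.

Three questions remain open here.

(i) Our constant $C_d$ is large and exponential in $d$. We do not know how the cost of convex admissibility grows with $d$ when oblique cuts are allowed.

(ii) Lemma 1 needs a strict majority. Apart from the minimum and the $k$-th smallest term, we prove nothing about quantiles below the median.

(iii) Theorem 3 compares feasible hierarchies with unrestricted ones. It leaves open whether, for the mean or the median, the best feasible hierarchy can be approximated within a constant factor by one that is both feasible and connected admissible.
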